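\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\KL}{KL}
\newcommand{\M}{\mathcal M}
\newcommand{\Ex}{\mathcal E}
\def\f{Fr\'echet }
\allowdisplaybreaks

\begin{document}

\title{Minimax Rates for Doubly Robust Geodesic Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The available convergence rate for the geodesic average treatment effect is slower than root-$n$ and additive in the two nuisance errors. It also requires entropy bounds and a law of iterated \f expectations that holds only in flat spaces. We determine the minimax rate in every bounded geodesic space that satisfies a variance inequality. This covers bounded Hadamard spaces of any dimension and compositional data. If the propensity score has uniform error $\varrho$ and the conditional \f function has error $r$ in Lipschitz seminorm, the rate is $n^{-1/2}+\varrho r$, with no entropy condition and no logarithmic factor. A second estimator attains this rate up to logarithms when both errors are unknown and are measured only in mean square. If the outcome model supplies only conditional \f means, the minimax rate is unchanged in flat spaces and becomes $n^{-1/2}+\varrho$ in all others.
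\end{abstract}

\maketitle

\section{Introduction}

Observational studies adjust for confounding by modeling the treatment, the outcome, or both. For scalar outcomes, the doubly robust estimator of \citet{RRZ} has error of order $n^{-1/2}+\varrho r$, where $\varrho$ and $r$ are the errors of the two models. This order cannot be improved without further structure \citep{BKW,JS}.

For outcomes in a metric space, \citet{KZOM} introduced the \emph{geodesic average treatment effect} (GATE), the geodesic that joins the \f means of the two potential outcomes. Their Theorem~4.2 estimates its endpoints at the rate
\begin{equation}\label{eq:old}
n^{-\frac{1}{2(\beta-1+\vartheta)}}+(\varrho_n+r_n)^{\frac{1-\epsilon}{\beta-1}},
\end{equation}
provided one model is correct. Here $\beta$ is a growth exponent, equal to $2$ in their examples, $\vartheta>0$ is an entropy exponent, and $\epsilon\in(0,1)$ is arbitrary. The nuisance rates enter as a sum. The theorem also assumes that geodesics can be extended and that \f means obey the law of iterated expectations. When imposed on all random objects, this law forces the space to be a convex subset of a Hilbert space (Proposition~\ref{prp:flat}).

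Related work takes one of two routes. \citet{LKW} and \citet{BLWX} use an isometric embedding in a Hilbert space, which excludes curvature. The other route corrects real-valued quantities, such as the distance profiles of \citet{SZ} or a loss function. Orthogonal learning \citep{FS} gives second-order nuisance error for corrected losses, with a stochastic term governed by the complexity of the parameter set. Closest to our setting, \citet{Zh} corrects the loss for conditional geodesic effects using fitted outcome laws, under a compact effect set and a von Mises expansion. Bounds without entropy conditions are known for \f means with \emph{nonnegative} weights \citep{Sc,IK}. Doubly robust weights have both signs, and we show that minimizing the corrected loss can then fail even when both models are exact.

We prove that the scalar rate $n^{-1/2}+\varrho r$ is nevertheless attainable, and is minimax, under a variance inequality alone. The constants do not depend on the dimension of the space. Our estimators use the signed weights only to calibrate nonnegative ones. They take a fitted conditional law as the outcome model, and only the \f function of that law has to be accurate. We also show that a model for the conditional \f mean is insufficient: in every non-flat space, even an exact one cannot improve on the worst-case rate $n^{-1/2}+\varrho$.

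Section~\ref{sec:pre} describes the setting and Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:rate} states their rates, Section~\ref{sec:low} gives matching lower bounds, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the appendices.

\section{Causal effects in geodesic spaces}\label{sec:pre}

\subsection{Preliminaries on \f functions}
Let $(\M,d)$ be a complete, separable, bounded geodesic space, rescaled to have diameter one. For a finite nonnegative Borel measure $S$, we call $F_S(\nu)=\int d^2(\nu,y)S(dy)$ a \emph{\f function of mass} $S(\M)$. It is $2S(\M)$-Lipschitz. Our only further geometric condition is a variance inequality.

\begin{assumption}\label{ass:vi}
There is $\kappa\in(0,1]$ such that every probability measure $S$ on $\M$ has a point $b(S)$ with $F_S(\nu)-F_S(b(S))\ge\kappa d^2(\nu,b(S))$ for all $\nu\in\M$.
\end{assumption}

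For a \f function $\Phi$, write $b(\Phi)$ for its minimizer and $\Ex_\Phi=\Phi-\min\Phi$. If the mass is zero, $b(\Phi)$ is a fixed point $\nu_0$. Any geodesic $\gamma_{y,z}$ from $y$ to $z$ satisfies $\gamma_{y,z}(s)=b((1-s)\delta_y+s\delta_z)$, so geodesics are unique. We often use the following fact. If two functions $\Phi,\Phi'$ have minimizers $b,b'$, if $\Phi\ge\Phi(b)+a\,d^2(\cdot,b)$, and if $\Phi-\Phi'$ is $L$-Lipschitz, then
\begin{equation}\label{eq:pert}
d(b,b')\le L/a,
\end{equation}
because $a\,d^2(b,b')\le(\Phi-\Phi')(b')-(\Phi-\Phi')(b)$.

\begin{example}[Hadamard spaces]
Bounded closed convex subsets of separable Hadamard spaces satisfy Assumption~\ref{ass:vi} with $\kappa=1$ \citep[Proposition~4.4]{St}. They include bounded convex sets of graph Laplacians, functions, univariate distributions, phylogenetic trees, and positive-definite matrices with the affine-invariant metric.
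\end{example}

\begin{example}[Compositional data]\label{ex:sph}
The closed positive orthant of the unit sphere in $\mathbb R^D$, with the arclength metric, satisfies Assumption~\ref{ass:vi} with $\kappa=\frac12-2\pi^{-2}\arccos^2(D^{-1/2})$.
\end{example}

Call $\M$ \emph{flat} if it is isometric to a closed convex subset of a Hilbert space. Iterated \f expectations are known to fail in curved examples \citep[Appendix~B]{MH}. We need this for every non-flat space. We claim no novelty for the next statement, a version of which for Hadamard spaces is, we believe, due to Berckmoes. Its proof uses only that \f means exist and are unique.

\begin{proposition}\label{prp:flat}
Suppose that $b((1-s)S+s\delta_z)=b((1-s)\delta_{b(S)}+s\delta_z)$ for all finitely supported probability measures $S$, all $z\in\M$ and all $s\in(0,1)$. Then $\M$ is flat.
\end{proposition}

\subsection{The target of estimation}
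We observe $n\ge2$ independent copies of $(X,T,Y)$. The covariate $X$ takes values in a measurable space $\mathcal X$, the treatment $T$ is binary, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)\in\M$. Let $p(x)=\Prob(T=1|X=x)$.

\begin{assumption}\label{ass:causal}
(i) For a known $\eta\in(0,1/4]$, $\eta\le p\le1-\eta$. (ii) Given $X$, the treatment is independent of $(Y(0),Y(1))$.
\end{assumption}

The GATE is $\gamma_{\Theta_0,\Theta_1}$, where $\Theta_t$ is the \f mean of $Y(t)$. As in \eqref{eq:old}, we measure error at the endpoints. In Hadamard spaces, convexity of the metric then bounds the error along the whole geodesic. By symmetry it suffices to treat $\Theta=\Theta_1$. Let $\Pi_x$ be the law of $Y(1)$ given $X=x$, and put
\[
M(\nu,x)=F_{\Pi_x}(\nu),\qquad \mu(x)=b(\Pi_x),\qquad F(\nu)=\E M(\nu,X),
\]
so that $\Theta=b(F)$. Throughout, $C$ denotes constants that depend only on $\kappa$ and $\eta$.

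\section{Doubly robust estimation by calibration}\label{sec:est}

\subsection{Nuisance models}
We are given a propensity model $\hat e:\mathcal X\to[\eta,1-\eta]$ and a Markov kernel $\hat\Pi$ from $\mathcal X$ to $\M$. They may be fitted in any way on an independent sample, and we treat them as fixed. Set $\hat M(\nu,x)=F_{\hat\Pi_x}(\nu)$, and let $2\Delta(x)$ be the Lipschitz constant of $\nu\mapsto\hat M(\nu,x)-M(\nu,x)$. The nuisance errors are
\[
\varrho_k=\|\hat e-p\|_{L^k(\Prob_X)},\qquad r_k=\|\Delta\|_{L^k(\Prob_X)}\le2,\qquad k\in\{1,2,\infty\}.
\]
In a flat space, $\Delta(x)=d(b(\hat\Pi_x),\mu(x))$. The choice $\hat\Pi_x=\delta_{\hat\mu(x)}$ then recovers the regression error used by \citet{KZOM}. In a Hadamard space, Reshetnyak's quadruple inequality bounds $\Delta(x)$ by the $1$-Wasserstein distance between $\hat\Pi_x$ and $\Pi_x$.

The usual corrected loss and its expectation are
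\begin{align}
\ell_i(\nu)&=\hat M(\nu,X_i)+\frac{T_i}{\hat e(X_i)}\{d^2(\nu,Y_i)-\hat M(\nu,X_i)\},\nonumber\\
\E\ell_i(\nu)&=F(\nu)+\E\Big[\Big(1-\frac{p(X)}{\hat e(X)}\Big)\{\hat M(\nu,X)-M(\nu,X)\}\Big].\label{eq:dr}
\end{align}
The bias has product form, but this does not suffice. The next example is modeled on failures of empirical risk minimization in convex optimization \citep{Fe}.

\begin{example}[Failure of direct minimization]\label{ex:fail}
There are compact Hadamard spaces $\M_n$ of diameter one and laws with $\hat e=p=1/2$ and $\hat\Pi=\Pi$ such that every minimizer of $\sum_{i\le n}\ell_i$ is at distance at least $1/128-o_{\Prob}(1)$ from $\Theta$.
\end{example}

\subsection{Calibration under a uniform propensity bound}\label{sec:uni}
We would like to replace noisy signed weights by nonnegative ones that give nearly the same loss at every point. The class of losses can be too large for this. The next result splits each loss into a part that can be calibrated uniformly and a part that is small in $\ell_1$. On $\mathbb R^N$, write $\langle\xi,h\rangle=N^{-1}\sum_i\xi_ih_i$, $\|h\|_2^2=\langle h,h\rangle$ and $\|h\|_1=N^{-1}\sum_i|h_i|$. Suprema over $\M$ are taken over a fixed countable dense set.

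\begin{proposition}\label{prp:dec}
Under Assumption~\ref{ass:vi} there is $C_1\ge1$, depending only on $\kappa$, with the following property. Let $f_1,\dots,f_N$ be \f functions of mass at most one, let $\Psi$ be a \f function of mass at least $1/4$, and let $\tau,\varepsilon\in(0,1]$ and $m>0$. Put
\[
\Phi=\Psi+\frac{\tau}{2N}\sum_{i=1}^Nf_i,\qquad g(u)=\big(f_i(u)-f_i(b(\Phi))\big)_{i\le N}.
\]
Then one can construct a map $h:\M\to[-3,3]^N$ such that:
\begin{itemize}
\item[(i)] $\varepsilon\tau\|g(u)-h(u)\|_1\le C_1\{\varepsilon\Ex_\Phi(u)+1/(\varepsilon m)\}$ for all $u\in\M$;
\item[(ii)] if $\xi_1,\dots,\xi_N$ are independent and centered, with $|\xi_i|\le N/m$ and $\E\xi_i^2\le N/m$, then
\[
\E\sup_u\big\{|\langle\xi,h(u)\rangle|-C_1\varepsilon\Ex_\Phi(u)\big\}\le C_1/(\varepsilon m).
\]
\end{itemize}
\end{proposition}

This decomposition is in the spirit of the Bernoulli theorem of \citet{BL} and its extensions in \citet{Ta}. The use of Cauchy noise and of an estimation error summed over noise levels comes from the proof of that theorem by \citet{LZ}. We combine these ideas with the stability of \f means and with PAC-Bayesian chaining \citep{AB}.

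Suppose that a bound $\varrho_\infty\le\varrho$ is known. Let $c_0=1/(80C_1)$ and $\tau=\varrho/(c_0\eta)$. If $\tau>1/2$, let $\hat\Theta^{(\mathrm U)}$ minimize $\sum_{i\le n}\hat M(\cdot,X_i)$. Otherwise let $N=\lfloor n/2\rfloor$ and define
\[
G=\frac{1-\tau}N\sum_{i=N+1}^{2N}\frac{T_i}{\hat e(X_i)}d^2(\cdot,Y_i),\qquad
f_i=\hat M(\cdot,X_i),\quad a_i=1-\frac{(1-\tau)T_i}{\hat e(X_i)}\quad(i\le N).
\]
The weights $a_i$ have both signs, but their conditional means lie in $\mathcal V=[(1-c_0)\tau,(1+c_0)\tau]$. If $G$ has mass below $1/4$, return $\nu_0$. If not, set
\[
J=\lceil\log_2n\rceil,\qquad q_j=2^{j-J-2},\qquad P_j=\prod_{l=1}^j(1-q_l)\ge\tfrac12 .
\]
Start from $R_0=\{1,\dots,N\}$ and $\Phi_0=G+(\tau/N)\sum_if_i$, and do the following for $j=1,\dots,J$.
\begin{enumerate}
\item Obtain $h$ from Proposition~\ref{prp:dec} with $\Phi=\Phi_{j-1}$, $\varepsilon=c_0$ and $m=m_j:=\eta^2q_jN$, replacing $f_i$ by zero for $i\notin R_{j-1}$.
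\item Place each unit of $R_{j-1}$ in a set $B_j$ independently with probability $q_j$, and let $R_j=R_{j-1}\setminus B_j$. For $v\in\mathcal V^{R_j}$, let $\xi_i(v)$ equal $a_i/q_j$ on $B_j$, $-v_i/(1-q_j)$ on $R_j$, and zero elsewhere.
\item Let $v^j$ be the minimizer of least norm over $\mathcal V^{R_j}$ of the continuous convex function
\[
\mathcal N_j(v)=\sup_\nu\big\{|\langle\xi(v),h(\nu)\rangle|-C_1c_0\Ex_{\Phi_{j-1}}(\nu)\big\}.
\]
\item Set $\Phi_j=G+(NP_j)^{-1}\sum_{i\in R_j}v^j_if_i+\Phi_{j-1}/8$.
\end{enumerate}
Step 1 is valid because every weight in $\mathcal V$ is at least $\tau/2$. The estimator is $\hat\Theta^{(\mathrm U)}=b(\Phi_J)$.

\subsection{Adaptive calibration}\label{sec:ada}
When $\hat e$ is accurate only in mean square, the conditional means of the $a_i$ can be negative. Our second estimator therefore recalibrates the inverse propensity weights themselves, by defensive forecasting \citep{VTS}. It refines a distribution of candidate points over several passes. Let
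\[
\mathcal W=[1,1/\eta],\quad c=\eta^3/2,\quad q=c\eta/16,\quad c_2=\kappa\eta^2/32,\quad J=\lceil\log_2n\rceil,\quad m=\lfloor n/(J+1)\rfloor,
\]
and form $J+1$ disjoint blocks of $m$ observations. Within a block, index the observations by $i=1,\dots,m$, and put $\alpha_i=i/m$ and $A=\sum_i\alpha_i$.

Weight functions $w_i:\mathcal X\to\mathcal W$ and a vector $\omega\in[0,1]^m$ drive a \emph{path} $(\nu_i)$ as follows. Observation $i$ is \emph{accepted} if $T_i=1$ and $\omega_i\le qw_i(X_i)$. The point $\nu_i$ is the \f mean of the accepted $Y_s$ with $s<i$, weighted by $\alpha_s$. The \emph{output} of the path is $\nu_K$, where $K$ is an independent index with $\Prob(K=i)=\alpha_i/A$.

A \emph{pass} takes a block, a finitely supported law $\pi$ on $\M$, and $\beta>0$. Put $\lambda=\beta/(cA)$. There is a \emph{tester} $z=(u,\omega)$ for each $u\in\M$ and $\omega\in[0,1]^m$, with its own path $(\nu_i^z)$, and one further tester $*$. The testers have initial law $Q_0=\frac12\pi\otimes\mathrm{Unif}+\frac12\delta_*$. For $i=1,\dots,m$:
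\begin{enumerate}
\item Let $\hat g_i^z=\hat M(\nu_i^z,\cdot)-\hat M(u,\cdot)$. Let $\chi_i^z(x,w)$ be the projection of $w+\lambda\alpha_i\hat g_i^z(x)$ onto $\mathcal W$, and let $\chi_i^*(x,w)=1/\hat e(x)$.
\item Let $\bar w_i(x)$ be the smallest solution in $\mathcal W$ of $w=\int\chi_i^z(x,w)Q_{i-1}(dz)$. One exists by the intermediate value theorem.
\item Put $w_i^z(x)=\chi_i^z(x,\bar w_i(x))$ and $h_i^z=w_i^z-\bar w_i$. Advance the path of $z=(u,\omega)$ using $w_i^z$ and $\omega_i$, and set
\[
Q_i(dz)=\big[1+c\{1-T_i\bar w_i(X_i)\}h_i^z(X_i)\big]Q_{i-1}(dz).
\]
\end{enumerate}
The bracket is at least $1/2$, and step 2 ensures that $Q_i$ is a probability measure. The pass returns the law $\pi'$, given the data, of the output of the path driven by $(\bar w_i)$ and a uniform $\omega$. This law has finite support.

Start from $\pi_J=\delta_{\nu_0}$. For $j=J,\dots,1$, obtain $\pi_{j-1}$ from $\pi_j$ by a pass on a new block with $\beta=\beta_j:=2^jc_2m$. On the remaining block, form
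\[
\hat\rho(d\nu)\propto\exp\Big\{-c_2\sum_{i=1}^m\ell_i(\nu)\Big\}\pi_0(d\nu),
\]
and let $\hat\Theta^{(\mathrm A)}=b(\hat\rho)$.

\section{Rates of convergence}\label{sec:rate}

Our main result gives the scalar doubly robust rate for every sample size.

\begin{theorem}\label{thm:uni}
Suppose that Assumptions~\ref{ass:vi} and~\ref{ass:causal} hold and that $\varrho_\infty\le\varrho$ for a given $\varrho\in(0,1]$. Then
\[
\big\{\E d^2(\hat\Theta^{(\mathrm U)},\Theta)\big\}^{1/2}\le C\big(n^{-1/2}+\varrho\,r_1\big).
\]
\end{theorem}

The outcome model needs to be accurate only on average, and its error need not be known. The next result requires no uniform bound and no knowledge of which model is accurate.

\begin{theorem}\label{thm:ada}
Suppose that Assumptions~\ref{ass:vi} and~\ref{ass:causal} hold. Then
\[
\big\{\E d^2(\hat\Theta^{(\mathrm A)},\Theta)\big\}^{1/2}\le C\big\{n^{-1/2}\log n+\varrho_2\,r_2\log(4/r_2)\big\},
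\]
where the last term is zero if $r_2=0$.
\end{theorem}

\begin{remark}[Comparison with the earlier rate]
As stated, Assumption~3.2(i) of \citet{KZOM} implies the hypothesis of Proposition~\ref{prp:flat}. The spaces covered by \eqref{eq:old} are therefore flat, with $\kappa=1$ and quadratic growth, and we may take $\hat\Pi_x=\delta_{\hat\mu(x)}$. The nuisance term in Theorem~\ref{thm:ada} is then $O_{\Prob}(\varrho_n)$ if the propensity model is correct and $O_{\Prob}(r_n\log(1/r_n))$ if the outcome model is correct. In either case the bound is of smaller order than \eqref{eq:old} for all $\vartheta,\epsilon>0$. If both errors are at most $n^{-1/4}$, Theorem~\ref{thm:uni} gives $n^{-1/2}$, whereas \eqref{eq:old} is slower than $n^{-1/4}$. In flat spaces, linear estimators already achieve the product rate. What is new is that this rate holds in curved spaces of arbitrary complexity.
\end{remark}

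\section{Minimax optimality}\label{sec:low}

We use the structure-agnostic framework of \citet{BKW}, with $\mathcal X=[0,1]$. Define
\[
\mathcal R_n(\varrho,r)=\sup_{\hat e,\hat\Pi}\ \inf_{\hat\Theta}\ \sup_{\Prob:\ \varrho_\infty\le\varrho,\ r_\infty\le r}\E d(\hat\Theta,\Theta),
\]
where $\Prob$ satisfies Assumption~\ref{ass:causal} and estimators may be randomized. Define $\mathcal R_n^\oplus(\varrho,r)$ in the same way for point-valued outcome models $\hat\mu:\mathcal X\to\M$, with the constraint $\sup_xd(\hat\mu(x),\mu(x))\le r$ in place of $r_\infty\le r$.

\begin{theorem}\label{thm:low}
Suppose that Assumption~\ref{ass:vi} holds. For all $n\ge2$, $\varrho\in(0,1]$ and $r\in[0,1]$:
\begin{itemize}
\item[(i)] $\mathcal R_n(\varrho,r)\asymp n^{-1/2}+\varrho r$;
\item[(ii)] if $\M$ is flat, then $\mathcal R_n^\oplus(\varrho,r)\asymp n^{-1/2}+\varrho r$;
\item[(iii)] if $\M$ is not flat, then $\mathcal R_n^\oplus(\varrho,r)\asymp n^{-1/2}+\varrho$.
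\end{itemize}
The constants depend only on $\kappa$ and $\eta$, except that the lower constant in (iii) depends on $\M$.
\end{theorem}

The lower bounds in (i) and (ii) transplant the scalar construction of \citet{BKW} and \citet{JS} to a geodesic. They remain valid under mean square constraints, so Theorem~\ref{thm:ada} is optimal up to logarithms. Part (iii) includes $r=0$. Thus, on the sphere or on a branching tree, exact conditional \f means do not protect against a misspecified propensity score. Protection from such means requires restrictions on the law of the data, such as the rotational invariance assumed in the proof of Proposition~B.5 of \citet{KZOM}.

\section{Discussion}\label{sec:disc}

Curvature changes which outcome model is needed for double robustness, but it does not change the attainable rate. Three questions remain open. We do not know whether the logarithms in Theorem~\ref{thm:ada} can be removed. Both estimators are explicit but involve very large searches or integrals, and we make no claim of computational efficiency. Finally, we obtain risk bounds but no limit distribution.

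\appendix

\section{Verification of the examples}

\begin{proof}[Proof for Example~\ref{ex:sph}]
The constant $\kappa$ is scale invariant, so we use arclength. By compactness, $F_S$ has a minimizer $b$. Comparison with the center of the orthant gives $F_S(b)\le\arccos^2(D^{-1/2})$.

The Hessian of $d^2(\cdot,y)$ at distance $x\le\pi/2$ is at least $2x\cot x$. Moreover $x\cot x\ge1-4x^2/\pi^2\ge0$, because $(1-x\cot x)/x^2$ is increasing. Along a unit-speed geodesic from $b$, the function $\psi=F_S-F_S(b)$ is therefore convex and nondecreasing, and $\psi''\ge4\kappa-8\psi/\pi^2$. Integrating twice gives
\[
\psi(s)\ge2\kappa s^2-4s^2\psi(s)/\pi^2\ge2\kappa s^2-\psi(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:fail}]
Let $K=n^3$. Take $2K$ vertices $y_{x,\sigma}$, with $x\le K$ and $\sigma\in\{0,1\}$. For each nonempty set $B$ of them, add a vertex $v_B$ joined to the members of $B$ by edges of length $\pi/2$. This graph has no cycle shorter than $2\pi$, so its Euclidean cone is a Hadamard space \citep[Theorem~II.3.14]{BH}. We work in the unit ball about the apex, where
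\[
d^2(sv_B,y)=1+s^2+2s\,1\{y\notin B\}.
\]
Let $X$ be uniform on $\{1,\dots,K\}$ and $\Pi_x$ uniform on $\{y_{x,0},y_{x,1}\}$. Any direction makes an acute angle with at most one $y_{x,\sigma}$, so $\Theta$ is within $1/(2K)$ of the apex.

With probability tending to one, the $X_i$ are distinct. Let $\bar T$ be the treated fraction. Then $n^{-1}\sum_i\ell_i=\sum_yw_yd^2(\cdot,y)$, where the weights sum to one and the negative weights sum to $-\bar T/2$. With $B=\{y:w_y>0\}$ and $s=\bar T/2$, its value at $sv_B$ is $1-\bar T^2/4$. Since $\sum_y|w_y|\le2$, its value at distance $s$ from the apex is at least $1-4s$. Every minimizer is thus at least $\bar T^2/16$ from the apex. It remains to use $\bar T\to1/2$ and to halve the metric.
\end{proof}

\section{Proofs for Section~\ref{sec:pre}}

\begin{proof}[Proof of Proposition~\ref{prp:flat}]
For $t\ge0$, let $V_S(t)=\min_\nu\{F_S(\nu)+td^2(\nu,z)\}$, with minimizer $b_t$. This function is concave and Lipschitz, with derivative $d^2(b_t,z)$ almost everywhere. It tends to $F_S(z)$ as $t\to\infty$, since $F_S$ is Lipschitz. By hypothesis, $S$ and $\delta_{b(S)}$ give the same $b_t$, so $V_S-V_{\delta_{b(S)}}$ is constant. Comparing $t=0$ with $t\to\infty$ yields
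\[
F_S(z)=\min F_S+d^2(z,b(S))\qquad\text{for all }z\in\M.
\]
Applying this identity in each variable gives, for finitely supported probability measures $S,S'$,
\[
\iint d^2(y,z)\,(S-S')(dy)\,(S-S')(dz)=-2d^2(b(S),b(S'))\le0 .
\]
Hence $d^2$ is conditionally negative definite, and $\M$ embeds isometrically in a Hilbert space by the theorem of \citet{Sch}. The image is closed and convex because $\M$ is complete and geodesic.
\end{proof}

\section{Proofs for Section~\ref{sec:est}}

We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\int\phi\,d\rho\le\KL(\rho\|\pi)+\log\int e^\phi d\pi,
\end{equation}
and the following instance of the stability argument of \citet{BE}.

\begin{lemma}\label{lem:stab}
Let $\Phi=\Psi+\sum_{i\le k}\phi_i$, where $\Psi$ is a fixed \f function and the $\phi_i$ are independent random \f functions of mass at most $a$. Let $\bar\Phi=\E\Phi$. For every fixed $u\in\M$,
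\[
\E\Ex_\Phi(u)+\E\Ex_{\bar\Phi}(b(\Phi))\le\Ex_{\bar\Phi}(u)+32ka^2/\kappa+4ka\Prob(\Phi\text{ has mass below }1/4).
\]
\end{lemma}

\begin{proof}
Put $b=b(\Phi)$, $b_i=b(\Phi-\phi_i)$ and $\bar\phi_i=\E\phi_i$. The left side equals $\Ex_{\bar\Phi}(u)+\sum_i\E(\bar\phi_i-\phi_i)(b)$. The function $\bar\phi_i-\phi_i$ is $4a$-Lipschitz, and it has mean zero at $b_i$ by independence. If $\Phi$ has mass at least $1/4$, then $d(b,b_i)\le8a/\kappa$ by \eqref{eq:pert}. Otherwise $d(b,b_i)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:dec}]
Constants in this proof depend only on $\kappa$. Write $\Ex=\Ex_\Phi$ and $k=\lfloor\varepsilon^2\tau^2m\rfloor$. The variance inequality gives $g_i(u)^2\le16\Ex(u)/\kappa$. If $k=0$, take $h=0$. Then (ii) is trivial, and (i) follows from $\varepsilon\tau|g_i|\le\varepsilon g_i^2+\varepsilon\tau^2$. Assume now that $k\ge1$, and put
\begin{equation}\label{eq:Gam}
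s_l=\tau2^{-l},\qquad\Gamma=\frac{\Ex(u)}\tau+\frac\tau k,\qquad\text{so that}\quad\varepsilon\tau\Gamma\le\varepsilon\Ex(u)+\frac2{\varepsilon m}.
\end{equation}

\emph{Step 1: messages and decoders.} The level-$l$ message about $u$ consists of the pairs $(I_j,O_j)$, $j\le k$, where
\[
O_j=g_{I_j}(u)+s_l\zeta_j .
\]
The $I_j$ are uniform on $\{1,\dots,N\}$, the $\zeta_j$ are standard Cauchy, and all are independent. Let $\alpha_j=\tau/\sqrt{jk}$ and $\Psi_j=\Phi-\{j\alpha_j/(2N)\}\sum_if_i$. Since $j\alpha_j\le\tau$, this is a \f function of mass at least $1/4$. Let $\nu_{l,j}$ minimize
\begin{equation}\label{eq:decoder}
\Psi_j(\nu)+\alpha_j\sum_{t<j}\{g_{I_t}(\nu)-O_t\}_+,
\end{equation}
and let $\nu_{l,j}^+$ minimize the same expression with the sum over $t\le j$.

To see that these minimizers exist, use $x_+=\max_{0\le v\le1}vx$ to write either objective as $\max_vL(\nu,v)$ over a cube. The function $L$ is affine in $v$. For fixed $v$ it is a constant plus a \f function of mass at least $1/4$, whose minimizer $b_v$ is continuous in $v$ by \eqref{eq:pert}. Let $v^*$ maximize $L(b_v,v)$. For $v'=(1-\theta)v^*+\theta v$ with $\theta\in(0,1)$,
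\[
L(b_{v^*},v^*)\ge L(b_{v'},v')\ge(1-\theta)L(b_{v^*},v^*)+\theta L(b_{v'},v).
\]
Thus $L(b_{v'},v)\le L(b_{v^*},v^*)$, and letting $\theta\to0$ shows that $(b_{v^*},v^*)$ is a saddle point. The objective therefore has the unique minimizer $b_{v^*}$ and exceeds its minimum by at least $\kappa d^2(\cdot,b_{v^*})/4$. Now \eqref{eq:pert} gives
\begin{equation}\label{eq:loo}
|g_i(\nu_{l,j})-g_i(\nu_{l,j}^+)|\le\delta_j:=16\alpha_j/\kappa\qquad\text{for all }i.
\end{equation}

\emph{Step 2: total decoding error.} Let $D_t(\nu)=g_{I_t}(\nu)-g_{I_t}(u)$ and
\[
e_l=\frac1k\sum_{j=1}^k\E\log\{1+D_j(\nu_{l,j})^2/s_l^2\}.
\]
We claim that
\begin{equation}\label{eq:area}
\sum_{l\ge1}s_le_l\le C\Gamma .
\end{equation}
This concerns only marginal laws, so we may use the same $(I_t,\zeta_t)$ at all levels. Fix $j$, put $\psi_s(x,\zeta)=(x-s\zeta)_+-(-s\zeta)_+$, and let
\[
V(s)=\min_\nu\Big\{\Psi_j(\nu)-\Psi_j(u)+\alpha_j\sum_{t\le j}\psi_s(D_t(\nu),\zeta_t)\Big\}.
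\]
For $s=s_l$ the minimum is attained at $\nu_{l,j}^+$. Taking $\nu=u$ shows that $V(s)\le0$. Since $\psi_s(x,\zeta)\ge x1\{\zeta<0\}$, we also have $V(s)\ge-\Ex_{\tilde\Phi}(u)$, where
\[
\tilde\Phi=\Psi_j+\alpha_j\sum_{t\le j}1\{\zeta_t<0\}f_{I_t}.
\]
This function has mean $\Phi$, and $j\alpha_j^2=\tau^2/k$. Lemma~\ref{lem:stab} therefore gives $\E V(s_0)\ge-C\tau\Gamma$.

The difference $\psi_s(x,\zeta)-\psi_{2s}(x,\zeta)$ is nonnegative, and it equals $s|\zeta|$ when $2s\zeta$ lies between $0$ and $x$. Evaluating both objectives at $\nu_{l,j}^+$ yields
\[
V(s_l)-V(s_{l-1})\ge\alpha_js_l\sum_{t\le j}|\zeta_t|\,1\{2s_l\zeta_t\text{ lies between }0\text{ and }D_t(\nu_{l,j}^+)\}.
\]
By symmetry, the $j$ summands have equal expectations. In the last one, use \eqref{eq:loo} and the independence of $\zeta_j$ from $D_j(\nu_{l,j})$. Since $\E[\zeta1\{0<\zeta<x\}]=\log(1+x^2)/(2\pi)$, summing over $l$ gives
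\[
\sum_{l\ge1}s_l\E\log\Big\{1+\frac{(|D_j(\nu_{l,j})|-\delta_j)_+^2}{4s_l^2}\Big\}\le\frac{C\tau\Gamma}{j\alpha_j}=C\sqrt{k/j}\,\Gamma .
\]
To remove $\delta_j$, use $\log\{1+(x+y)^2\}\le8\log(1+x^2/4)+2\log(1+y^2)$ together with
\[
\sum_{l\ge1}s_l\log(1+\delta_j^2/s_l^2)\le2\int_0^\infty\log(1+\delta_j^2/s^2)\,ds=2\pi\delta_j\le C\sqrt{k/j}\,\Gamma .
\]
Averaging over $j\le k$ proves \eqref{eq:area}.

\emph{Step 3: construction of $h$.} Now draw the messages independently for $l\ge1$, and append to each an independent uniform index $j_l\in\{1,\dots,k\}$. Write $\E_u$ for expectation under this law. Put $g^0=0$ and $g^l=g(\nu_{l,j_l})$. Let $h^l$ be the coordinatewise projection of $g^l-\sum_{1\le l'<l}h^{l'}$ onto $[-3s_l,3s_l]$. It depends on $u$ only through the first $l$ messages. Define
\[
h(u)=\sum_{l\ge1}\E_uh^l .
\]
Fix a coordinate $i$ and let $x_l=|g_i^l-g_i(u)|/s_l$. We claim that
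\begin{equation}\label{eq:chain}
\Big|g_i(u)-\sum_{l\ge1}h_i^l\Big|+\sum_{l\ge1}\frac{(h_i^l)^2}{s_l}\le C\Big\{s_0x_0^2+\sum_{l\ge1}s_l\min(1,x_l^2)\Big\}.
\end{equation}
Let $l_0$ be the first index with $x_{l_0}>1$. For $1\le l<l_0$, induction shows that the projection is inactive. Then $h_i^l=g_i^l-g_i^{l-1}$ and $(h_i^l)^2/s_l\le2s_lx_l^2+4s_{l-1}x_{l-1}^2$. The remaining terms on the left of \eqref{eq:chain} vanish if $l_0=\infty$. They total at most $26s_{l_0}$ if $1\le l_0<\infty$, and at most $13s_0x_0^2$ if $l_0=0$. This proves the claim.

Average \eqref{eq:chain} over $i$ and take expectations. We have $s_0x_0^2=g_i(u)^2/\tau\le C\Gamma$ and $\min(1,x^2)\le2\log(1+x^2)$. Also, $I_j$ is uniform and independent of $\nu_{l,j}$. Hence \eqref{eq:area} gives
\begin{equation}\label{eq:links}
\|g(u)-h(u)\|_1+\sum_{l\ge1}s_l^{-1}\E_u\|h^l\|_2^2\le C\Gamma .
\end{equation}
With \eqref{eq:Gam}, this proves (i).

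\emph{Step 4: the uniform bound.} Define a reference law $\Lambda$ for the messages by drawing each $O_j$, in turn, from the Cauchy law with center $g_{I_j}(\nu_{l,j})$ and scale $s_l$. By \eqref{eq:decoder}, the center depends only on $I_j$ and earlier pairs, so $\Lambda$ is well defined and does not depend on $u$.

Two Cauchy laws of scale $s$ whose centers differ by $D$ have $\chi^2$-divergence $D^2/(2s^2)$. Their relative entropy is therefore at most $\log(1+D^2/s^2)$. By the chain rule, the relative entropy $K_l$ of the first $l$ messages with respect to $\Lambda$ is at most $k\sum_{l'\le l}e_{l'}$. Thus $\sum_ls_lK_l\le Ck\Gamma$ by \eqref{eq:area}.

Let $\lambda_l=\varepsilon\tau m/(3s_l)$, so that $|\lambda_l\xi_ih_i^l/N|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the variable
\[
Z_l=\sum_{\pm}\int\exp\big\{\pm\lambda_l\langle\xi,h^l\rangle-\lambda_l^2\|h^l\|_2^2/m\big\}\,d\Lambda
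\]
satisfies $\E Z_l\le2$. By \eqref{eq:dv} and \eqref{eq:links}, simultaneously for all $u$,
\begin{align*}
|\langle\xi,h(u)\rangle|&\le\sum_{l\ge1}\Big\{\frac{\lambda_l}m\E_u\|h^l\|_2^2+\frac{K_l+\log(1+Z_l)}{\lambda_l}\Big\}\\
&\le C\Big(\varepsilon\tau+\frac k{\varepsilon\tau m}\Big)\Gamma+\frac3{\varepsilon m}\sum_{l\ge1}2^{-l}\log(1+Z_l).
\end{align*}
Since $k\le\varepsilon^2\tau^2m$, assertion (ii) follows from \eqref{eq:Gam}.
\end{proof}

\section{Proofs for Section~\ref{sec:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Suppose first that $\tau>1/2$. The function $\E\hat M(\cdot,X)-F$ is $2r_1$-Lipschitz. Lemma~\ref{lem:stab} and \eqref{eq:pert} give the bound $C(n^{-1/2}+r_1)$, which suffices because $\varrho>c_0\eta/2$.

Now let $\tau\le1/2$. The conditional means of the weights are
\[
a_i^*=\E[a_i|X_i]=\tau-(1-\tau)\{p(X_i)/\hat e(X_i)-1\}\in\mathcal V .
\]
The function
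\[
\Phi^\circ=\E[G+a_1^*f_1]=F+\E\big[a_1^*\{\hat M(\cdot,X_1)-M(\cdot,X_1)\}\big]
\]
is a \f function of mass one. By \eqref{eq:pert}, its minimizer $u$ satisfies
\begin{equation}\label{eq:bias}
d(u,\Theta)\le4\tau r_1/\kappa\le C\varrho r_1 .
\end{equation}
The mass of $G$ has mean $1-\E a_1^*\ge1/3$. By Chebyshev's inequality, the event $\Omega$ that this mass is at least $1/4$ fails with probability at most $C/n$.

Consider $\Phi_j^*=G+(NP_j)^{-1}\sum_{i\in R_j}a_i^*f_i$, where the sets $R_j$ are drawn whether or not $\Omega$ occurs. It is a sum of $2N$ independent \f functions of mass at most $C/n$, and its mean is $\Phi^\circ$. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:oracle}
\E\Ex_{\Phi_j^*}(u)\le C/n .
\end{equation}

Work on $\Omega$, write $\Ex_j=\Ex_{\Phi_j}$, and let $g,h$ be the maps used at stage $j$. Condition on the covariates, on $G$, on $B_1,\dots,B_{j-1}$, and on the treatments of the units in those sets. This fixes $\Phi_{j-1}$, $g$ and $h$. The variables $\xi_i(a^*)$ are then independent and centered. Their absolute values and second moments are at most $1/(\eta^2q_j)=N/m_j$. By Proposition~\ref{prp:dec}(ii), $\mathcal N_j(a^*)$ has conditional mean at most $C/m_j$.

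Up to an additive constant,
\[
\Phi_j=\Phi_j^*+\tfrac18\Phi_{j-1}+H_j,\qquad H_j(\nu)=P_{j-1}^{-1}\langle\xi(a^*)-\xi(v^j),g(\nu)\rangle .
\]
Split $g=h+(g-h)$. For the first part, use $\mathcal N_j(v^j)\le\mathcal N_j(a^*)$. For the second, use Proposition~\ref{prp:dec}(i) and $|\xi_i(a^*)-\xi_i(v^j)|\le3c_0\tau$. Since $P_{j-1}\ge1/2$, we obtain
\[
|H_j(\nu)|\le10C_1c_0\Ex_{j-1}(\nu)+U_j=\tfrac18\Ex_{j-1}(\nu)+U_j,\qquad U_j=4\mathcal N_j(a^*)+\frac{6C_1}{c_0m_j}.
\]
This holds on a dense set, and hence everywhere by continuity. For every $\nu$, therefore,
\[
\Phi_j(u)-\Phi_j(\nu)\le\Ex_{\Phi_j^*}(u)+\tfrac18\{\Ex_{j-1}(u)-\Ex_{j-1}(\nu)\}+\tfrac18\{\Ex_{j-1}(u)+\Ex_{j-1}(\nu)\}+2U_j .
\]
The terms in $\nu$ on the right cancel. With $x_j=\E[1_\Omega\Ex_j(u)]$, \eqref{eq:oracle} now gives
\[
x_j\le\tfrac14x_{j-1}+C2^{J-j}/n,\qquad x_0\le C .
\]
Thus $x_J\le C4^{-J}+(C/n)\sum_j2^{j-J}\le C/n$. On $\Omega$ we have $\kappa d^2(\hat\Theta^{(\mathrm U)},u)/4\le\Ex_J(u)$, so $\E d^2(\hat\Theta^{(\mathrm U)},u)\le C/n$. Combining this with \eqref{eq:bias} completes the proof.
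\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
Write $\varrho=\varrho_2$, $r=r_2$, $\Ex=\Ex_F$, $w^\circ=1/p$ and $\hat w=1/\hat e$. Let $\Prob_X[\cdot]$ denote integration over the covariate, and let $\|\cdot\|$ be the norm of $L^2(\Prob_X)$. We track the quantities
\[
\mathcal F_\beta(\pi)=\min_\rho\Big\{\int\Ex\,d\rho+\frac{\KL(\rho\|\pi)}\beta\Big\},\qquad x_j=\E\mathcal F_{\beta_j}(\pi_j).
\]
In Steps 1--3 we consider the pass with parameter $\beta=\beta_j$, conditionally on its input $\pi$.

\emph{Step 1: two properties of paths.} Let $\omega$ be uniform, and let $u$ be independent of $\omega$ and of the block. Consider any path in which $w_i$ depends only on $u$, earlier observations and earlier acceptances. Put $g_i=M(\nu_i,\cdot)-M(u,\cdot)$. We claim that
\begin{equation}\label{eq:regret}
\sum_i\alpha_i\E\Prob_X[pw_ig_i]\le C .
\end{equation}
Let $\phi_i=\alpha_id^2(\cdot,Y_i)$ if $i$ is accepted, and $\phi_i=0$ otherwise. The left side of \eqref{eq:regret} equals $q^{-1}\sum_i\E\{\phi_i(\nu_i)-\phi_i(u)\}$. Since $\nu_{i+1}$ minimizes $\sum_{s\le i}\phi_s$, induction gives $\sum_i\phi_i(\nu_{i+1})\le\sum_i\phi_i(u)$, as in \citet{KV}.

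Let $N_i$ count the indices $s\in[i/2,i)$ with $T_s=1$ and $\omega_s\le q$. All of these are accepted. If $i$ is also accepted, then $\sum_{s\le i}\phi_s$ has mass at least $\alpha_i(1+N_i)/2$. By \eqref{eq:pert},
\[
\phi_i(\nu_i)-\phi_i(\nu_{i+1})\le\frac{8\alpha_i}{\kappa(1+N_i)} .
\]
The count $N_i$ is binomial with $\lfloor i/2\rfloor$ trials and success probability at least $q\eta$. Hence $\E(1+N_i)^{-1}\le2/(iq\eta)$, and summing over $i$ proves \eqref{eq:regret}.

Let $\rho'$ be the law of the output of this path given the data. The relative entropy between Bernoulli laws with means $qw$ and $q\bar w$, where $w,\bar w\in\mathcal W$, is at most $2q(w-\bar w)^2$. Apply the chain rule to the acceptance sequence, then data processing, then convexity in $u$. This gives
\begin{equation}\label{eq:kl}
\E\KL(\rho'\|\pi')\le2q\sum_i\E\|w_i-\bar w_i\|^2 .
\end{equation}

\emph{Step 2: calibration.} For any fixed law $Q$ on the testers, \eqref{eq:dv} gives $\int\log(dQ_m/dQ_0)\,dQ\le\KL(Q\|Q_0)$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $c(1-T_i\bar w_i)^2\le\eta/2$. Taking expectations, with $z\sim Q$, we obtain
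\begin{equation}\label{eq:cal}
\sum_i\E\Prob_X\big[(1-p\bar w_i)h_i^z-\tfrac\eta2(h_i^z)^2\big]\le\KL(Q\|Q_0)/c .
\end{equation}
First take $Q=\delta_*$, for which $h_i^*=\hat w-\bar w_i$. The integrand is at least $\frac\eta4(h_i^*)^2-(1-p\hat w)^2/\eta$, and therefore
\begin{equation}\label{eq:wbar}
\sum_i\E\|\bar w_i-w^\circ\|^2\le C(m\varrho^2+1).
\end{equation}
Next take $Q=\rho\otimes\mathrm{Unif}$, where $\rho$ attains $\mathcal F_\beta(\pi)$, and drop the superscript $z$. Since $w^\circ(x)\in\mathcal W$, the projection that defines $w_i$ satisfies $(\lambda\alpha_i\hat g_i-h_i)(w^\circ-w_i)\le0$. Multiplying by $p$ gives
\[
\lambda\alpha_i(1-pw_i)\hat g_i\le(1-p\bar w_i)h_i-ph_i^2 .
\]
With $H=\sum_i\E\|h_i\|^2$, inequality \eqref{eq:cal} then yields
\begin{equation}\label{eq:test}
\sum_i\alpha_i\E\Prob_X[(1-pw_i)\hat g_i]\le\frac{\KL(\rho\|\pi)+\log2}{c\lambda}-\frac{\eta H}{2\lambda}.
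\end{equation}

\emph{Step 3: progress in one pass.} Apply Step 1 with $w_i=w^\circ$ and $u=\Theta$. Then $\Prob_X[pw_ig_i]=\Ex(\nu_i)$, so \eqref{eq:regret}, \eqref{eq:kl} and \eqref{eq:wbar} give
\begin{equation}\label{eq:start}
x_{j-1}\le C/m+C2^{-j}\varrho^2\qquad(1\le j\le J).
\end{equation}
Now apply Step 1 to the path of a tester drawn from $\rho\otimes\mathrm{Unif}$. We have
\[
\Ex(\nu_i)-\Ex(u)=\Prob_X[pw_ig_i]+\Prob_X[(1-pw_i)\hat g_i]+\Prob_X[(1-pw_i)(g_i-\hat g_i)] .
\]
Let $\epsilon\in(0,1/2]$. By the Cauchy--Schwarz inequality and $\kappa d^2(\nu_i,u)\le2\Ex(\nu_i)+2\Ex(u)$, the last term is at most
\[
2r\|w_i-w^\circ\|\,d(\nu_i,u)\le\epsilon\{\Ex(\nu_i)+\Ex(u)\}+\frac{4r^2}{\kappa\epsilon}\big(\|h_i\|^2+\|\bar w_i-w^\circ\|^2\big).
\]
Suppose that
\begin{equation}\label{eq:cond}
2^jr^2\le\eta^2\epsilon/2 .
\end{equation}
Since $\lambda\le2^j\kappa/(8\eta)$, this implies $4r^2/(\kappa\epsilon)\le\eta/(4\lambda)$. Sum over $i$ with weights $\alpha_i/A$, and use \eqref{eq:regret}, \eqref{eq:wbar}, \eqref{eq:test} and $\beta=c\lambda A\ge c_2m$. We find
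\[
(1-\epsilon)\E\!\int\!\Ex\,d\rho'+\frac{c\eta H}{4\beta}\le(1+\epsilon)\!\int\!\Ex\,d\rho+\frac{\KL(\rho\|\pi)}\beta+\frac Cm+\frac{Cr^2}\epsilon\Big(\varrho^2+\frac1m\Big).
\]
By \eqref{eq:kl} and $q=c\eta/16$, the second term on the left is at least $2\E\KL(\rho'\|\pi')/\beta$. Thus, under \eqref{eq:cond},
\begin{equation}\label{eq:halve}
x_{j-1}\le\frac{1+\epsilon}{1-\epsilon}\,x_j+\frac Cm+\frac{Cr^2}\epsilon\Big(\varrho^2+\frac1m\Big).
\end{equation}

\emph{Step 4: iteration.} Put $L=\min\{J,2\log_2(4/r)\}\ge1$ and $\epsilon=1/(2L)$. Let $j_0$ be the largest $j\in\{1,\dots,J-1\}$ that satisfies \eqref{eq:cond}, or zero if there is none. Then $j_0\le L$ and $2^{-j_0}\le C(1/n+Lr^2)$. Bound $x_{j_0}$ by \eqref{eq:start}, and apply \eqref{eq:halve} $j_0$ times. Since $\{(1+\epsilon)/(1-\epsilon)\}^L\le e^2$ and $Lr\le C$, we get
\begin{equation}\label{eq:x0}
x_0\le C\big(L/m+L^2\varrho^2r^2\big).
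\end{equation}

\emph{Step 5: the final block.} This step is a standard argument for Gibbs posteriors \citep{Ca}. Let $\xi_i(\nu)=\ell_i(\nu)-\ell_i(\Theta)$. Then $|\xi_i(\nu)|\le4d(\nu,\Theta)/\eta$, and by \eqref{eq:dr},
\[
|\E\xi_i(\nu)-\Ex(\nu)|\le2\varrho r\,d(\nu,\Theta)/\eta\le\Ex(\nu)/4+C\varrho^2r^2 .
\]
Hoeffding's lemma and the choice of $c_2$ give $\log\E e^{-c_2\xi_i(\nu)}\le c_2\{-\Ex(\nu)/2+C\varrho^2r^2\}$. Apply \eqref{eq:dv} to $\beta_0\Ex/2-c_2\sum_i\xi_i$, and use Jensen's inequality, to obtain
\[
\tfrac12\E\!\int\!\Ex\,d\hat\rho\le\E\Big\{\int\frac1m\sum_i\xi_i\,d\hat\rho+\frac{\KL(\hat\rho\|\pi_0)}{\beta_0}\Big\}+C\varrho^2r^2 .
\]
The law $\hat\rho$ minimizes the expression in braces. Replacing it by the law that attains $\mathcal F_{\beta_0}(\pi_0)$ bounds the right side by $\frac54x_0+C\varrho^2r^2$. Finally, Assumption~\ref{ass:vi} applied twice gives
\[
\kappa^2d^2(b(\hat\rho),\Theta)\le\kappa\int d^2(\nu,\Theta)\,\hat\rho(d\nu)\le\int\Ex\,d\hat\rho .
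\]
The theorem follows from \eqref{eq:x0}, since $L/m\le C\log^2(n)/n$.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The upper bounds follow from Theorem~\ref{thm:uni}. For (ii) and (iii), take $\hat\Pi_x=\delta_{\hat\mu(x)}$. Then $r_1\le r$ in a flat space, and $r_1\le2$ always.

For the lower bounds, let $\hat e=1/2$, let $Y(0)$ be constant, and choose $y_0,y_1$ with $d(y_0,y_1)\ge1/2$.

\emph{The term $n^{-1/2}$.} Let $p=1/2$. Let $\hat\mu$ equal $y_0$ on $[0,1/2)$ and $y_1$ elsewhere, and put $Y(1)=\hat\mu(X)$ and $\hat\Pi_x=\delta_{\hat\mu(x)}$. Take $X$ uniform within each half, with mass $1/2$ or $1/2+1/(4\sqrt n)$ on the second half. The two targets are at least $1/(8\sqrt n)$ apart, and the relative entropy between the samples is at most $1/4$. Le Cam's two-point inequality gives the claim.

\emph{A mixture construction.} Fix probability measures $S_0,S_1$, a point $z$, and $s\in[0,1)$. Put
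\[
S_v=(1-v)S_0+vS_1,\qquad\theta(v)=b((1-s)S_v+s\delta_z).
\]
The map $\theta$ is Lipschitz by \eqref{eq:pert}. Let $0\le a\le v\le1-a$ and $0\le\epsilon\le\varrho/2$. Take $X$ uniform, with $p=1/2$ and $Y(1)=z$ on $[0,s)$. Divide $[s,1]$ into $K$ equal cells carrying independent random signs $\sigma$. On these cells, define
\[
\Prob_\sigma:\ p=\frac{1+\sigma\epsilon}2,\ \ \Pi_x=S_{v+\sigma a};\qquad\qquad\Prob_0:\ p=\frac12,\ \ \Pi_x=S_{v+a\epsilon}.
\]
All these laws satisfy Assumption~\ref{ass:causal} and $\varrho_\infty\le\varrho$. The average of $\frac12(1+\sigma\epsilon)S_{v+\sigma a}$ over the sign is $\frac12S_{v+a\epsilon}$. Hence the mixture of the $\Prob_\sigma$-samples has the same conditional law as the $\Prob_0$-sample whenever no two covariates share a cell. Their total variation distance is thus at most $n^2/K$.

The target under $\Prob_\sigma$ is $\theta(v+a\bar\sigma)$, and the average sign $\bar\sigma$ tends to zero in probability. Letting $K\to\infty$ and using the triangle inequality, we see that every estimator has worst-case risk at least
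\begin{equation}\label{eq:mix}
\tfrac12\,d\big(\theta(v),\theta(v+a\epsilon)\big).
\end{equation}

\emph{The term $\varrho r$.} Take $s=0$, $S_0=\delta_{y_0}$, $S_1=\delta_{y_1}$, $v=1/2$, $a=r/2$ and $\epsilon=\varrho/2$. With $\hat\Pi_x=S_{1/2}$ and $\hat\mu=\theta(1/2)$, both outcome errors are at most $r$. Here $\theta=\gamma_{y_0,y_1}$, so \eqref{eq:mix} is at least $\varrho r/16$. This proves (i) and (ii).

\emph{Non-flat spaces.} Proposition~\ref{prp:flat} provides $S_1$, $z$ and $s$ such that $\theta(0)\ne\theta(1)$ when $S_0=\delta_{b(S_1)}$. Every $S_v$ has \f mean $b(S_1)$. All laws in the construction therefore share one conditional \f mean, which we take as $\hat\mu$.

By continuity, there is $a\in(0,1/2)$ with $d_0:=d(\theta(a),\theta(1-a))>0$. Divide $[a,1-a]$ into $\lceil2/(a\varrho)\rceil\le3/(a\varrho)$ equal intervals. Each has length $a\epsilon$ for some $\epsilon\le\varrho/2$. By the triangle inequality, $\theta$ moves by at least $ad_0\varrho/3$ across one of them. Then \eqref{eq:mix} gives $\mathcal R_n^\oplus(\varrho,0)\ge ad_0\varrho/6$. Since $a$ and $d_0$ depend only on $\M$, this proves (iii).
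\end{proof}

\end{document}
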